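# Can Neural Networks Solve Insideness Without Inhibition?

Claude

*Autonomous unpublished manuscript*

## Abstract

There are two classical ways to decide whether a pixel lies inside a closed curve: count crossings along a ray, or spread a label from the image border. Villalobos et al. (2021) turned the first into a four-layer network and the second into a recurrent network that takes up to $N^2$ steps on an $N\times N$ image. They asked how the number of steps could be reduced. We study this question for all excitatory networks, a class that contains label spreading and its multiscale variants. We prove that the smallest excitatory network of depth $d$ that solves insideness for digital Jordan curves has $\exp(N^{\Theta(1/d)})$ units, for $4\le d\le\log N/\log\log N$. The lower bound allows any wiring, unlimited real precision and arbitrary nondecreasing activations. Below it, every network performs at chance on an explicit distribution of curves. Excitatory networks of polynomial size therefore need $\Omega(\log N/\log\log N)$ steps, whereas six layers suffice once a single inhibitory unit is added.

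## 1 Introduction

Insideness is a standard example of a visual task that seems to call for serial processing. Ullman (1984) described two routines for it. *Ray intersection* computes the parity of the number of crossings between the curve and a ray. *Coloring* spreads a label until the curve blocks it.

Villalobos et al. (2021) implemented both routines as neural networks. Ray intersection takes four layers, but their trained networks did not discover it. The networks that generalized had learned coloring, which is slow. The authors called for mechanisms that shorten it, and suggested the growth-cone model of human vision (Jeurissen et al., 2016), in which large receptive fields carry the label quickly across empty regions.

Coloring and growth cones share a property: once the white pixels are taken as input, raising the activity of a unit never lowers that of another. We call such networks *excitatory* and ask three questions about them.

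1. *Can an excitatory network be much faster than coloring?* Yes. A standard construction gives polynomial size and depth $O(\log N)$.
2. *Can some excitatory architecture match the constant depth of ray intersection?* Only with exponentially many units. At depth $d$ it needs $\exp(N^{\Omega(1/d)})$ units, even if every image contains exactly one thin closed curve. This is our main result, and it is tight up to the constant in $\Omega(1/d)$.
3. *How much inhibition removes the obstacle?* One unit.

Limits on the parallel computation of topological properties go back to Minsky and Papert (1969), and current vision models still struggle with such tasks (Lotfi et al., 2024). The closest lower bounds are those of Yao (1989) and Håstad and Goldmann (1991), who showed that shallow monotone threshold circuits need exponential size to compute deeper AND/OR formulas. Such formulas can be drawn as mazes (Barrington et al., 1998), which gives a lower bound for binary threshold units on arbitrary images.

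That argument does not reach our setting. Its mazes branch, and no Jordan curve contains a branching. Also, a real-valued unit can transmit far more than a threshold unit. Other monotone lower bounds concern non-planar connectivity (Karchmer & Wigderson, 1990; Rossman, 2024), or functions that are hard for monotone real-valued networks at every depth (Pudlák, 1997; Mikulincer & Reichman, 2022). Insideness is easy at logarithmic depth. We know of no earlier superconstant depth bound for excitatory threshold networks of polynomial size on Jordan curves.

Our proof uses the approximation method of Razborov (1985) with the spread lemma (Alweiss et al., 2021; Frankston et al., 2021), a combination also used by Cavalar et al. (2022). The new step concerns real-valued sums. We make each approximation hold with a multiplicative margin, so that a constant-depth Boolean circuit can check it. Braverman's (2010) theorem then transfers it from an idealized distribution to the true one.

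## 2 Insideness in Excitatory Networks

**Images.** An image is a matrix $X\in\{0,1\}^{N\times N}$, with $1$ for black. As in Villalobos et al. (2021), the black pixels form a *digital Jordan curve*: a cyclic sequence of at least five distinct pixels, none on the border, in which two pixels share a side exactly when they are consecutive. A white pixel is *outside* if an 8-connected white path joins it to the border, and *inside* otherwise. We compare images pixelwise. Logarithms have base 2.

**Networks.** An *excitatory network* is an acyclic network whose inputs are either the pixels of $X$ or the pixels of $1-X$. Every other unit computes

$$u=\sigma\Big(\sum_i\varphi_i(u_i)\Big),\tag{1}$$

where the $u_i$ are its predecessors and $\sigma,\varphi_i:\mathbb R\to\mathbb R$ are nondecreasing. These functions may differ from unit to unit. The *size* is the number of units, including the $N^2$ inputs. The *depth* is the length of a longest path. Recurrent networks are measured after unrolling.

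Equation (1) covers sigmoid, ReLU and threshold units with nonnegative weights and arbitrary biases. Since there are finitely many images, it also covers max-pooling and min-pooling (use steep exponentials for $\varphi_i$) and products of nonnegative activities (use logarithms). Both coloring networks constructed by Villalobos et al. are excitatory in $1-X$. So is any growth-cone scheme in which a receptive field passes on the label when it contains no black pixel.

**Conventions.** The output for a pixel is $0$ or $1$, and $1$ may mean either inside or outside. Replacing every unit $u$ by $1-u$ preserves the form (1), exchanges $X$ with $1-X$, and reverses the meaning of the output. In the lower bound we therefore assume that the network reads $X$, and we treat both meanings.

## 3 How Few Steps Are Sufficient?

**Without inhibition.** We use the path composition of Savitch (1970).

**Proposition 1.** *Let $r\ge1$ and $\ell=\lceil N^{2/r}\rceil$. An excitatory network of depth $2r+2$ and size $O(rN^{2\ell+2})$ solves insideness.*

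*Proof.* Let $R_0(p,q)$ say that $p$ and $q$ are both white and are equal or 8-adjacent. Let $R_{j+1}(p,q)$ be the OR, over all sequences $p=p_0,\dots,p_\ell=q$, of the AND of the $R_j(p_{i-1},p_i)$. Then $R_r$ detects white paths of length up to $\ell^r\ge N^2$. A final OR over border pixels $q$ says whether $p$ is outside. ∎

Taking $\ell=2$ gives polynomial size and depth $O(\log N)$. Taking $\ell$ of order $\log N$ gives size $N^{O(\log N)}$ and depth $O(\log N/\log\log N)$.

**With one inhibitory unit.** The next construction adapts the treatment of negations by Berkowitz (1982).

**Proposition 2.** *A network of depth six and size $O(N^3)$ solves insideness, with every non-input unit but one of the form (1).*

*Proof.* The exceptional unit is $g=-\sum_qX_q$. The second layer computes $-X_p=g+\sum_{q\ne p}X_q$ for every $p$. Now take the four-layer ray-intersection network of Villalobos et al. (2021, Appendix B), which has $O(N^3)$ units with nondecreasing activations. Give each unit $u$ a companion $-u$, with activation $s\mapsto-\sigma(-s)$. Every negative weight on a unit becomes a positive weight on its companion. ∎

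## 4 Can Any Excitatory Architecture Do Better?

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $d\ge1$, $N\ge2$ and $M\ge N^2$ be integers with*

$$(\log M)^{Cd}\le N.$$

*For each input and output convention, there is a distribution of digital Jordan curves in $N\times N$ images on which every excitatory network of depth at most $d$ and size at most $M$ labels the central pixel correctly with probability at most $1/2+1/M$. The curves occupy $O(\log N)$ rows and can be sampled in time polynomial in $N$.*

Together with Proposition 1, this gives the following.

**Corollary 4.** *Every excitatory network of depth $d$ that solves insideness has more than $2^{N^{1/(Cd)}}$ units. For $4\le d\le\log N/\log\log N$, the minimum size is $\exp(N^{\Theta(1/d)})$. Networks of size $N^{O(\log N)}$ need depth $\Omega(\log N/\log\log N)$, and this depth is attained at that size.*

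We describe the construction and reduce the theorem to three propositions, which the appendices prove.

### 4.1 Setup

**Parameters.** Put

$$k=\lceil\log M\rceil,\qquad t=3k+1,\qquad\varepsilon=M^{-3},\qquad h=c(d+1),$$

and let $m$ be the power of two in $[k^4,2k^4)$. The integer $c$ is an absolute constant fixed in Appendix C. We choose $C$ much larger than all other constants. The hypothesis of the theorem then makes $k\ge2C$ as large as we need, and puts each quantity $k^{O(h)}$ below under $N/4$.

**The selection tree.** Consider a tree of height $h$. Every internal node $\nu$ has one *selector* child and $km$ *data* children $\nu_{i,b}$, where $i\in[k]$ and $b\in[m]$. The tree has fewer than $M$ nodes, so $h\le k$.

Nodes take values in $[m]^k$, which we identify with strings of $k\log m$ bits. An *assignment* $y$ gives a value to each leaf. If the selector of $\nu$ has value $(a_1,\dots,a_k)$, then

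$$\operatorname{val}(\nu)=\operatorname{val}(\nu_{1,a_1})\oplus\dots\oplus\operatorname{val}(\nu_{k,a_k}).$$

The *label* $f(y)$ is the first bit of the value of the root. We take $y$ uniformly at random, so every node has a uniform value.

The root is *active*. The active children of an active node are its selector and its $k$ selected data children.

**Stages.** The *cells* of stage $j$ are the nodes at height $cj$. The *content* of a cell is the assignment of the leaves beneath it. A *partial assignment* of stage $j$ gives contents to some of its cells. We write $x_j=x_j(y)$ for the restriction of $y$ to the active cells of stage $j$. Thus

$$x_0\subseteq x_1\subseteq\dots\subseteq x_{d+1}=y.$$

A real function $v$ of partial assignments is *$t$-local at stage $j$* if it is nondecreasing under inclusion, and every partial assignment $z$ of that stage has a restriction $z'$ to at most $t$ cells with $v(z')=v(z)$. This property passes to later stages. It is also preserved by composition with a nondecreasing function.

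### 4.2 Proof of the Theorem

First we draw the tree. When the label is $1$, the curve shows only the active leaves. When it is $0$, the curve shows the inactive leaves as well. Inactive leaves are much more numerous, and they can only add excitation.

**Proposition 5** (Appendix A). *There are images $I(z)$ for the partial assignments $z$ of stage $0$, and digital Jordan curves $J(y)$ for the assignments $y$, such that:*

1. *each pixel of $I(z)$ is $2$-local at stage $0$;*
2. *$J(y)\le I(x_0(y))$ if $f(y)=1$, and $I(y)\le J(y)$ if $f(y)=0$;*
3. *the correct output at the central pixel of $J(y)$ is $f(y)$.*

*The curve $J(y)$ occupies $O(\log N)$ rows and is computable in polynomial time.*

Next we show that one layer of summation can be absorbed by advancing one stage.

**Proposition 6** (Appendices B and C). *Let $0\le j<d$, and let $F$ be a sum of at most $M$ functions that are $t$-local at stage $j$. There is a function $V$, $t$-local at stage $j+1$, such that*

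$$\Pr\big[F(x_j)\le V(x_{j+1})\ \text{ and }\ V(y)\le F(y)\big]\ge1-6\varepsilon.$$

Finally, local functions cannot predict the label.

**Proposition 7** (Appendix C). *If $v$ is $t$-local at stage $d$, then $f(y)$ equals the indicator of $v(y)\ge1$ with probability at most $1/2+\varepsilon$.*

*Proof of Theorem 3.* The distribution is that of $J(y)$. To each unit $u$ at depth $j$ we attach a function $v_u$ that is $t$-local at stage $j$.

For an input, take the corresponding pixel of $I$. For a unit (1) at depth $j+1$, apply Proposition 6 to $F=\sum_i\varphi_i(v_{u_i})$ and set $v_u=\sigma(V)$.

Outside an event of probability $6M\varepsilon$, the inequalities of Proposition 6 hold at every unit. Induction on depth then gives, for each unit $u$ at depth $j$,

$$u(I(x_0))\le v_u(x_j),\qquad v_u(y)\le u(I(y)).\tag{2}$$

Let $u$ be the output for the central pixel. Suppose that (2) holds and that $u$ is correct on $J(y)$. If $f(y)=1$, then

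$$1=u(J(y))\le u(I(x_0))\le v_u(y).$$

If $f(y)=0$, then

$$v_u(y)\le u(I(y))\le u(J(y))=0.$$

In both cases $f(y)$ is the indicator of $v_u(y)\ge1$. By Proposition 7, the network is correct with probability at most $1/2+\varepsilon+6M\varepsilon\le1/2+1/M$. ∎

## 5 Conclusions

Within excitatory networks, the serial character of coloring cannot be designed away. Long-range connections, multiple scales and analog activities can reduce the number of steps to about $\log N$. At polynomial size they cannot reduce it below order $\log N/\log\log N$. The bound applies to every setting of the parameters, so no training procedure that keeps the network excitatory can avoid it. A single global inhibitory signal does avoid it.

The result is asymptotic, and its constants are too large to constrain experiments on small images. At polynomial size, a factor of $\log\log N$ remains between our depth bounds. It also remains open whether training can find the fast solutions that inhibition makes available.

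## Appendix A: Drawing the Selection Tree as a Jordan Curve

We prove Proposition 5.

**From the tree to a formula.** Evaluate binary AND/OR formulas from left to right, skipping the right argument whenever the left one decides the result. Then $(p\wedge g)\vee(\neg p\wedge g')$ reads $p$ and only the selected one of $g,g'$. Pushing negations down to the variables does not change what is read.

With this construction, a choice among $m$ data children costs depth $2\log m$, and an exclusive-or of $k$ bits costs depth $2\lceil\log k\rceil$. Hence $f$ has an AND/OR formula over literals, of depth $\Delta=O(h\log k)$, whose evaluation on $y$ reads only bits of active leaves.

**From the formula to disjoint paths.** We use diagrams of horizontal lanes, numbered from the bottom and divided into steps. For a literal $g$, the step $\mathrm{Split}_i(g)$ takes $n$ lanes to $n+1$ lanes. It has these arcs:

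- $l\to l$ for $l<i$, and $l\to l+1$ for $l>i$, which are always enabled;
- $i\to i+b$ for $b\in\{0,1\}$, which is enabled when the partial assignment sets $g$ to $b$.

Let $\mathrm{Merge}_i(g)$ denote the left-right mirror image of $\mathrm{Split}_i(g)$. Extend both to formulas by concatenation, in the spirit of Bennett (1973) and Barrington (1989):

$$\mathrm{Split}_i(g\wedge g')=\mathrm{Split}_i(g)\ \mathrm{Split}_{i+1}(g')\ \mathrm{Merge}_i(g),$$

$$\mathrm{Split}_i(g\vee g')=\mathrm{Split}_i(g)\ \mathrm{Split}_i(g')\ \mathrm{Merge}_{i+1}(g).$$

By induction, each such diagram carries lanes $l<i$ to $l$ and lanes $l>i$ to $l+1$ unconditionally. It carries lane $i$ to $i+b$ whenever the evaluation reads only assigned variables and returns $b$. For the last claim, the lanes visited are as follows.

| Formula | Evaluation | Lanes |
|---|---|---|
| $g\wedge g'$ | $g=0$ | $i,\ i,\ i,\ i$ |
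| $g\wedge g'$ | $g=1,\ g'=b$ | $i,\ i+1,\ i+1+b,\ i+b$ |
| $g\vee g'$ | $g=1$ | $i,\ i+1,\ i+2,\ i+1$ |
| $g\vee g'$ | $g=0,\ g'=b$ | $i,\ i,\ i+b,\ i+b$ |

Take $\mathrm{Split}_1(f)$, starting from one lane. It has at most $3^\Delta$ steps and $\Delta+2$ lanes.

Place lane $l$ after step $s$ at the grid point $(3s,2l)$. Draw a level arc as three horizontal edges. Draw any other arc as a staircase of five edges, alternately horizontal and vertical. Under a full assignment, the enabled arcs within a step are vertex-disjoint. All the enabled arcs therefore form vertex-disjoint paths running from left to right.

Add a fixed *frame*: a path from the start point to the right end of lane $2$, passing to the left of, above, and to the right of the diagram. Let $H(z)$ consist of the frame and the arcs enabled by $z$. There are two cases.

- If $f(y)=1$, then $H(x_0(y))$ contains a simple cycle $\Gamma$ through the frame.
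- If $f(y)=0$, the enabled path from the start ends in lane $1$. Hence $H(y)$ is a union of vertex-disjoint simple paths.

**Completing the paths to a tree.** Surround the picture by a slightly larger rectangle and halve the grid spacing. Suppose $f(y)=0$. Since $H(y)$ is a forest that avoids the rectangle's boundary, the centers of the original faces are joined to one another through midpoints of unused edges. The refined vertices off $H(y)$ thus form a connected graph.

Take a spanning tree of this graph, and attach each path of $H(y)$ to it by one edge at one endpoint. The result is a tree $\tau\supseteq H(y)$. Every vertex of degree two in $H(y)$ still has degree two in $\tau$.

**From graphs to curves.** Scale the refined grid so that its spacing is five pixels. The *outline* of a subgraph is the set of pixels at $\ell_\infty$-distance exactly one from it. These pixels trace the boundary of its closed $1$-neighborhood, whose distinct parallel sides are at least two apart. The neighborhood is a disc for a tree and an annulus for a cycle. So the outline of a tree is one digital Jordan curve, and that of a cycle is two.

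Let $J(y)$ be the inner outline of $\Gamma$ if $f(y)=1$, and the outline of $\tau$ if $f(y)=0$.

Tile the picture by $5\times5$ squares centered at the grid vertices. Within a tile, an outline depends only on the edges at the central vertex. In each tile, define $I(z)$ as the union of the outlines of all pairs of edges of $H(z)$ at that vertex.

A black pixel of $I(z)$ is witnessed by at most two arcs, hence by at most two leaves. This gives property 1. If $f(y)=1$, each vertex of $\Gamma$ has its two cycle edges in $H(x_0)$, so $J(y)\le I(x_0)$. If $f(y)=0$, a vertex with two edges in $H(y)$ has exactly those edges in $\tau$, so $I(y)\le J(y)$. This gives property 2.

For property 3, take a refined face just below the top of the frame, and a pixel in it at distance at least two from all grid lines. This pixel is inside $J(y)$ exactly when $f(y)=1$. A pixel on the frame itself is outside $J(y)$ exactly when $f(y)=1$. Translate the picture so that the pixel matching the output convention is central. The picture has width $k^{O(h)}<N/4$ and height $O(\Delta)=O(\log N)$, so it fits. All steps take polynomial time. ∎

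## Appendix B: One Layer with Independent Selectors

Fix $j<d$ and $F=v_1+\dots+v_n$ as in Proposition 6, with $n\le M$. We keep the word *cell* for stage $j$ and call the cells of stage $j+1$ *blocks*.

Let $a$ be a list of selector values, one for each node strictly above the blocks. Any such list determines a set of active blocks. Write $x(y,a)$ for the restriction of $y$ to those blocks. The list $a(y)$ produced by $y$ gives $x(y,a(y))=x_{j+1}$. In this appendix we instead take $a$ uniform and independent of $y$.

For a set $L$ of blocks, let $(x_L,y')$ agree with $x$ on $L$ and with $y'$ elsewhere. Define

$$\mathrm{gain}(x,w)=\sum_i\big(v_i(w)-v_i(x)\big)_+,\qquad\mathrm{loss}(x,w)=\sum_i\big(v_i(x)-v_i(w)\big)_+.$$

Their difference is $F(w)-F(x)$. We say that $w$ *beats* $x$ if $\mathrm{gain}(x,w)\ge3\,\mathrm{loss}(x,w)$. Put $\delta=M^{-t-6}$.

**Lemma 8.** *With probability at least $1-\varepsilon$, the partial assignment $x=x(y,a)$ has a set $L$ of at most $t$ of its blocks such that $(x_L,y')$ beats $x$ with probability at least $1-\delta$ over a uniform assignment $y'$.*

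### B.1 The Spread Lemma

A random subset $W$ of a finite set is *$\kappa$-spread* if $\Pr[Z\subseteq W]\le\kappa^{-|Z|}$ for every $Z$. Conditioning on an event of probability at least $\eta$ leaves it $\eta\kappa$-spread. A union of four independent $\kappa$-spread sets is $\kappa/4$-spread, as one sees by summing over the $4^{|Z|}$ ways to distribute $Z$.

We use the following theorem (Frankston et al., 2021; it also follows from Park & Pham, 2024).

> There is an absolute constant $K$ such that, if $W$ is $\kappa$-spread and always has at most $s$ elements, where $s\ge2$, then a random set including each element independently with probability $p\ge K(\log s)/\kappa$ contains a set in the support of $W$ with probability at least $1/2$.

Let $Q$ be the number of contents of a block. View partial assignments as sets of (block, content) pairs.

**Lemma 9.** *If a random partial assignment $W$ is $(mQ/80)$-spread, then a uniform assignment contains a member of its support with probability at least $1-\delta/(M+1)$.*

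*Proof.* First include each pair independently with probability $1/Q$. This dominates a union of $\lfloor m/(80Kk)\rfloor$ independent random sets of density $80Kk/(mQ)$. Since $|W|\le M$, each of these succeeds with probability at least $1/2$. The failure probability is therefore $2^{-\Omega(k^3)}$, which is less than $\delta/(M+1)=2^{-O(k^2)}$.

Now replace the random set of contents by a single uniform content, one block at a time. Fix what is present at all other blocks. Members of the support use at most one content per block. So either success is already certain, or it means hitting some set $A$ of contents at this block. The replacement changes the probability of that from $1-(1-1/Q)^{|A|}$ to $|A|/Q$, which is no smaller. ∎

### B.2 Proof of Lemma 8

**The active blocks are spread.** Let $B_0$ be the block reached from the root by selector edges only. It is always active. Condition on its content, and omit it when viewing $x$ as a set.

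For a data edge $e$ above the blocks, let $B(e)$ be the block reached by following $e$ and then selector edges only. This is a bijection between these data edges and the blocks other than $B_0$. If $e$ leads from $\nu$ to $\nu_{i,b}$, then $B(e)$ can be active only when coordinate $i$ of the entry of $a$ at $\nu$ equals $b$. Any collection of these conditions is either inconsistent or independent. Hence $x$ is $mQ$-spread.

**Choosing $L$.** Call $x$ *bad* if it has no set $L$ as in the lemma. Suppose that $x$ is bad with probability greater than $\varepsilon$. Put $\kappa=mQ/2$, and choose an inclusion-maximal set $Z$ with

$$\Pr[x\text{ is bad and }Z\subseteq x]\ge\varepsilon\kappa^{-|Z|}.$$

The left side is at most $(2\kappa)^{-|Z|}$, so $|Z|\le3k$. Let $L$ consist of $B_0$ and the blocks of $Z$. Then $|L|\le t$.

Let $\mu$ be the law of $x$ conditioned on being bad and containing $Z$. By maximality, $x\setminus Z$ is $\kappa$-spread under $\mu$. In particular, each block outside $L$ is active with $\mu$-probability at most $2/m$. We will show that $L$ works for some member of the support of $\mu$, which is a contradiction.

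**Independent samples rarely share a block outside $L$.** Suppose that $x$ and $x'$ in the support share a block $B\notin L$. On the path from the root to $B$, take the first data edge $e$ with $B(e)\notin L$. It exists because the last data edge has $B(e)=B$.

The block $B(e)$ is active in both samples. The upper endpoint of $e$ is an ancestor of a block in $L$: of $B(e')$ if $e'$ is the preceding data edge, and of $B_0$ if there is none. Given $x$, at most $thk$ selected data edges leave such ancestors. Two independent samples from $\mu$ therefore share a block outside $L$ with probability at most $2thk/m\le1/24$.

**Baselines and excess.** Let $b_i$ be the largest number with $\mu(v_i\ge b_i)\ge1/40$. Then $\mu(v_i>b_i)<1/40$. Define the *excess set*

$$E(x)=\{(i,\theta):b_i<\theta\le v_i(x)\},$$

and measure such sets by total length. Each point lies in $E(x)$ with $\mu$-probability less than $1/40$.

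Choose $x^0$ in the support with the smallest excess length, and call this length $\lambda$. For every $x$ in the support, choose $E'(x)\subseteq E(x)$ of length exactly $\lambda$, with $E'(x^0)=E(x^0)$.

Draw $x^1,\dots,x^4$ independently from $\mu$. The ten pairwise intersections of $E'(x^0),\dots,E'(x^4)$ have expected total length at most $\lambda/4$. By Markov's inequality and the bound on shared blocks, the following both hold with probability at least $1/2$:

- the four samples share no block outside $L$;
- the set $\big(E'(x^1)\cup\dots\cup E'(x^4)\big)\setminus E(x^0)$ has length at least $3\lambda$.

(The second condition is automatic if $\lambda=0$.) Conditioned on both, $(x^1\cup\dots\cup x^4)\setminus Z$ is a partial assignment, and it is $\kappa/8$-spread. Also, for each $i$, the set $x\setminus Z$ under $\mu$ conditioned on $v_i(x)\ge b_i$ is $\kappa/40$-spread.

**Conclusion.** Apply Lemma 9 to these $n+1$ random sets. With probability at least $1-\delta$, the assignment $w=(x^0_L,y')$ contains a member of each support.

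In that event $v_i(w)\ge b_i$ for every $i$, so $\mathrm{loss}(x^0,w)\le\lambda$. Moreover, $w$ contains four samples as above. Every point $(i,\theta)$ of their excess sets outside $E(x^0)$ satisfies $v_i(x^0)<\theta\le v_i(w)$, so $\mathrm{gain}(x^0,w)\ge3\lambda$. Thus $w$ beats $x^0$, contradicting the fact that $x^0$ is bad. ∎

## Appendix C: One Layer with the True Selectors

### C.1 Limited Independence

A random bit string is *$r$-wise uniform* if any $r$ of its bits are jointly uniform. We use the theorem of Braverman (2010) in this form.

> There is an absolute constant $\gamma$ such that, for every unbounded fan-in AND/OR/NOT circuit of depth at most $20$ and size $s$, the acceptance probabilities under the uniform distribution and under any $(\log(s/\varepsilon))^\gamma$-wise uniform distribution differ by at most $\varepsilon$, for $\varepsilon\le1/4$.

Fix the integer $c$ so that $k^c-1\ge(k^3+3k)^\gamma$ for all large $k$. Then $(k^c-1)$-wise uniformity suffices for circuits of size $2^{k^3}$.

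All values of a cell arise from equally many contents. We may therefore write each content as a pair (*shape*, value), with the two parts uniform and independent. The list $a(y)$ and the label $f(y)$ depend only on the values of the cells.

**Lemma 10.** *At each stage $j\le d$, the string consisting of all cell values, $a(y)$ and $f(y)$ is $(k^c-1)$-wise uniform.*

*Proof.* We first show that $(a(y),f(y))$ is uniform. Call the selector values at all nodes of a subtree strictly above the blocks its *list*. We claim that the list of a subtree and the value of its root are jointly uniform. This holds for a block, whose list is empty. The list of a higher node consists of its children's lists and its selector's value, so it is uniform by induction. Given this list, the values of the data children remain independent and uniform, so the node's value is uniform.

The pair $(a(y),f(y))$ is a function of the block values. It remains to show that any fewer than $k^c$ cell values are jointly independent of the block values. Condition on them, and on every cell that lies beneath a selector edge inside its block. This fixes all selections inside blocks. Each block's value is now the exclusive-or of $k^c$ specified cells, at least one of which is unconditioned. So the block values are still independent and uniform. ∎

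**Local functions as circuits.** Fix all shapes. There are then at most

$$M_0=(M\,m^k)^t=2^{O(k^2\log k)}$$

partial assignments of at most $t$ cells. For a $t$-local $v$ and any threshold $\theta$, the event $v(y)\ge\theta$ is an OR of at most $M_0$ conjunctions in the bits of the cell values.

The same holds for $v(y_L,y')\ge\theta$ when $L$ and $y'$ are fixed. It also holds for $v(x(y,a))\ge\theta$, with $a$ as an additional input, because the activity of a block is a conjunction in the bits of $a$. Each of these three quantities takes at most $M_0$ values.

*Proof of Proposition 7.* Given the shapes, a circuit of size at most $2^{k^3}$ tests whether an input bit equals the indicator of $v(y)\ge1$. It accepts a uniform input with probability $1/2$. Apply Lemma 10 and Braverman's theorem, with $f(y)$ as that bit. ∎

### C.2 Proof of Proposition 6

**The approximator.** Draw $T=M^{t+3}$ independent uniform assignments $y^1,\dots,y^T$. For a partial assignment $z$ of blocks, put

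$$V(z)=\max_{L}\ \min_{s\le T}\ F(z_L,y^s),$$

where $L$ ranges over the sets of at most $t$ blocks assigned by $z$. This function is $t$-local at stage $j+1$. There are at most $M^t$ sets $L$ in all.

**The inequality $V(y)\le F(y)$.** Given $L$ and $y_L$, the $T+1$ numbers $F(y),F(y_L,y^1),\dots,F(y_L,y^T)$ are independent and identically distributed. The first is strictly the smallest with probability at most $1/(T+1)$. Hence

$$\Pr[V(y)>F(y)]\le M^t/T=\varepsilon.\tag{3}$$

**The other inequality.** For $x=x(y,a)$, consider two events:

- $\mathcal G$: some set $L$ of at most $t$ active blocks has $F(y_L,y^s)\ge F(x)$ for all $s$;
- $\mathcal G^*$: for some such $L$, the assignment $(y_L,y^s)$ beats $x$ for all $s$.

The event $\mathcal G$ says exactly that $V(x)\ge F(x)$. Write $\Pr_{\rm ind}$ when $a$ is uniform and independent, and $\Pr_{\rm true}$ when $a=a(y)$. Lemma 8 gives

$$\Pr\nolimits_{\rm ind}[\mathcal G^*]\ge1-\varepsilon-T\delta=1-2\varepsilon.\tag{4}$$

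We construct a random circuit that separates $\mathcal G^*$ from the complement of $\mathcal G$. The construction is a weighted form of approximate counting in constant depth (Ajtai, 1983). Fix the shapes of $y$ and the assignments $y^s$. The inputs of the circuit are the cell values of $y$ and the list $a$.

Fix $L$ and $s$, and write $w=(y_L,y^s)$. For each $i$, cut a separate copy of the real line at all possible values of $v_i(x)$ and $v_i(w)$. This gives at most $2MM_0$ bounded intervals in total.

On a given input, call an interval $(\alpha,\beta]$ of copy $i$ a *gain interval* if $v_i(x)<\beta\le v_i(w)$, and a *loss interval* if $v_i(w)<\beta\le v_i(x)$. By Section C.1, both conditions have constant-depth circuits of size $2^{O(k^2\log k)}$. The total lengths of the two kinds are $\mathrm{gain}(x,w)$ and $\mathrm{loss}(x,w)$.

Order all the intervals in advance by independent exponential clocks whose rates are their lengths. Vote *no* if some loss interval precedes every gain interval, and *yes* otherwise. For a fixed order, the vote is computed in constant depth. Over the order, the probability of *yes* is

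$$\frac{\mathrm{gain}(x,w)}{\mathrm{gain}(x,w)+\mathrm{loss}(x,w)},$$

read as $1$ when both terms vanish. It is at least $3/4$ if $w$ beats $x$, and less than $1/2$ if $F(w)<F(x)$.

Take $r=32\lceil\ln(M^tT/\varepsilon)\rceil=O(k^2)$ independent orders, and let $(L,s)$ *pass* if at least $5r/8$ votes are *yes*. This test is an OR of at most $2^r$ ANDs of votes. In either of the two cases above, Hoeffding's inequality bounds its error probability by $e^{-r/32}\le\varepsilon/(M^tT)$.

The circuit accepts if some set $L$ of at most $t$ active blocks passes for every $s$. It has depth at most $20$ and size $2^{O(k^2\log k)}\le2^{k^3}$. By a union bound, it accepts each input in $\mathcal G^*$ with probability at least $1-\varepsilon$, and each input outside $\mathcal G$ with probability at most $\varepsilon$.

Apply Lemma 10 and Braverman's theorem to each realization of the circuit. Averaging over the orders, the shapes and the $y^s$, and using (4), we get

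$$\Pr\nolimits_{\rm true}[\mathcal G]\ \ge\ \Pr\nolimits_{\rm true}[\text{accept}]-\varepsilon\ \ge\ \Pr\nolimits_{\rm ind}[\text{accept}]-2\varepsilon\ \ge\ \Pr\nolimits_{\rm ind}[\mathcal G^*]-3\varepsilon\ \ge\ 1-5\varepsilon.$$

With the true selectors, $\mathcal G$ implies $F(x_j)\le F(x_{j+1})\le V(x_{j+1})$. Together with (3), the failure probability is at most $6\varepsilon$ on average over $y^1,\dots,y^T$. Some fixed choice of these assignments achieves this bound. ∎

## References

Ajtai, M. (1983). $\Sigma^1_1$-formulae on finite structures. *Annals of Pure and Applied Logic, 24*, 1–48.

Alweiss, R., Lovett, S., Wu, K., & Zhang, J. (2021). Improved bounds for the sunflower lemma. *Annals of Mathematics, 194*, 795–815.

Barrington, D. A. (1989). Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹. *Journal of Computer and System Sciences, 38*, 150–164.

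Barrington, D. A. M., Lu, C.-J., Miltersen, P. B., & Skyum, S. (1998). Searching constant width mazes captures the AC⁰ hierarchy. *Proceedings of STACS*.

Bennett, C. H. (1973). Logical reversibility of computation. *IBM Journal of Research and Development, 17*, 525–532.

Berkowitz, S. J. (1982). *On some relationships between monotone and non-monotone circuit complexity* (Technical report). University of Toronto.

Braverman, M. (2010). Polylogarithmic independence fools AC⁰ circuits. *Journal of the ACM, 57*(5), Article 28.

Cavalar, B. P., Kumar, M., & Rossman, B. (2022). Monotone circuit lower bounds from robust sunflowers. *Algorithmica, 84*.

Frankston, K., Kahn, J., Narayanan, B., & Park, J. (2021). Thresholds versus fractional expectation-thresholds. *Annals of Mathematics, 194*, 475–495.

Håstad, J., & Goldmann, M. (1991). On the power of small-depth threshold circuits. *Computational Complexity, 1*, 113–129.

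Jeurissen, D., Self, M. W., & Roelfsema, P. R. (2016). Serial grouping of 2D-image regions with object-based attention in humans. *eLife, 5*, e14320.

Karchmer, M., & Wigderson, A. (1990). Monotone circuits for connectivity require super-logarithmic depth. *SIAM Journal on Discrete Mathematics, 3*, 255–265.

Lotfi, A., Fini, E., Bengio, S., Nabi, M., & Abbe, E. (2024). *Chain-of-Sketch: Enabling global visual reasoning*. arXiv:2410.08165.

Mikulincer, D., & Reichman, D. (2022). Size and depth of monotone neural networks: Interpolation and approximation. *Advances in Neural Information Processing Systems, 35*.

Minsky, M., & Papert, S. (1969). *Perceptrons*. MIT Press.

Park, J., & Pham, H. T. (2024). A proof of the Kahn–Kalai conjecture. *Journal of the American Mathematical Society, 37*, 235–243.

Pudlák, P. (1997). Lower bounds for resolution and cutting plane proofs and monotone computations. *Journal of Symbolic Logic, 62*, 981–998.

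Razborov, A. A. (1985). Lower bounds on the monotone complexity of some Boolean functions. *Soviet Mathematics Doklady, 31*, 354–357.

Rossman, B. (2024). Formula size-depth tradeoffs for iterated sub-permutation matrix multiplication. *Proceedings of STOC*.

Savitch, W. J. (1970). Relationships between nondeterministic and deterministic tape complexities. *Journal of Computer and System Sciences, 4*, 177–192.

Ullman, S. (1984). Visual routines. *Cognition, 18*, 97–159.

Villalobos, K., Štih, V., Ahmadinejad, A., Sundaram, S., Dozier, J., Francl, A., Azevedo, F., Sasaki, T., & Boix, X. (2021). Do neural networks for segmentation understand insideness? *Neural Computation, 33*, 2511–2549.

Yao, A. C.-C. (1989). Circuits and local computation. *Proceedings of STOC*.
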